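\documentclass[leqno,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof:}\hskip10pt}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{A short proof of the joint large deviation principle of Gamboa, Nagel and Rouault}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we simplify the proof of the main theorem of Gamboa, Nagel and Rouault [Addendum to ``Sum rules via large deviations'', arXiv:1610.02071]. That theorem gives a joint LDP for two exponentially tight sequences, when their limiting mixed logarithmic moment generating function splits into a sum and the conjugate of the first summand has enough exposed points. We keep the hypotheses and derive both bounds from one elementary estimate. No theorem of large deviation theory is invoked, and no change of measure is made.
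\end{abstract}

\section{Introduction}

In Theorem 3.1 of \cite{addendum}, Gamboa, Nagel and Rouault obtained a large deviation principle (LDP) for a pair $Z_n=(X_n,Y_n)$ whose first component is tested against linear forms and whose second component is tested against bounded continuous functions. They assume exponential tightness, additivity of the limiting logarithmic moments, and a density property of exposed points in the first variable. The rate function may be non-convex. The result completes an argument of \cite{sumrules} and serves again in \cite{matrix} and \cite{circle}.

We give a short and self-contained proof. After normalization, the test functions $h$ satisfy $\E e^{nh(Z_n)}=e^{o(n)}$, and the rate function is their supremum. If a continuous function $f$ with a suitable exponential moment lies strictly below this supremum on a closed set, then that set makes an exponentially small contribution to $\E e^{nf(Z_n)}$. Taking for $f$ a constant gives the upper bound. Taking for $f$ one of the test functions gives the lower bound.

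Section \ref{earlier} reviews earlier work and proves this estimate. The theorem is stated and proved in Section \ref{general}, and Section \ref{special} discusses some special cases.

Throughout, $\mathcal X$ is a real Hausdorff topological vector space with dual $\mathcal X^*$. Its topology may be the weak one, as in \cite{addendum}. The space $\mathcal Y$ is Hausdorff and completely regular: for every open set $V$ and every $y\in V$, some continuous function $\mathcal Y\to[0,1]$ equals $0$ at $y$ and $1$ outside $V$. Every topological vector space has the latter property, since it is a uniform space \cite[Chapter 6]{kelley}, so the setting of \cite{addendum} is covered. We write $C_b(\mathcal Y)$ for the bounded continuous real functions on $\mathcal Y$.

The variables $X_n\in\mathcal X$ and $Y_n\in\mathcal Y$ are Borel measurable and live on a common probability space. We put $Z_n=(X_n,Y_n)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. A set $A\subset\mathcal Z$ is called measurable if $\{Z_n\in A\}$ is an event for all $n$. The LDP with good rate function $\I$ means that $\I\ge0$ has compact level sets and that, for every measurable $A$,
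\begin{equation}\label{ldp}
-\inf_{A^\circ}\I\le\liminf_{n\to\infty}\frac1n\log\Prob(Z_n\in A)
\le\limsup_{n\to\infty}\frac1n\log\Prob(Z_n\in A)\le-\inf_{\overline A}\I .
\end{equation}
The sequence $(X_n)$ is exponentially tight if for every $r>0$ there is a compact set $K$ with $\Prob(X_n\notin K)\le e^{-nr}$ for large $n$. When this holds for $(X_n)$ and $(Y_n)$, it holds for $(Z_n)$ with $K$ a product of two compact sets, which is closed and measurable. Finally, a non-negative sequence is \emph{exponentially small} if, for some $\varepsilon>0$, it is at most $e^{-n\varepsilon}$ for large $n$.

\section{Some earlier results and an elementary estimate}
\label{earlier}

The theorem of \cite{addendum} interpolates between two classical criteria for exponentially tight sequences. Bryc's inverse Varadhan lemma (\cite{bryc}, Theorem 4.4.2 in \cite{dz}) uses all bounded continuous test functions. Baldi's theorem (\cite{baldi}, Theorem 4.5.20 in \cite{dz}) uses linear ones, together with exposed points. The proof in \cite{addendum} quotes both criteria, as well as Varadhan's lemma. For the upper bound it refers to the proof of Theorem 4.5.3 in \cite{dz}. For the lower bound it tilts the law of the pair and shows separately that each component concentrates under the new law. The concentration of $X_n$ is obtained by referring to pages 159--160 of \cite{dz}.

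Criteria with more general test functions were given by Akian, Gaubert and Kolokoltsov \cite{agk}, Comman \cite{comman} and Zapata \cite{zapata}. The last of these is the closest to this note. Zapata already avoids the change of measure, by showing that an exponential moment is carried by any neighbourhood of an exposed point (Proposition 4.11 in \cite{zapata}), and our lower bound rests on the same principle. His proof passes through minimal rate functions, a representation by maxitive integrals and duality bounds for these integrals. His criterion would also require exposed points for the pair, which need not exist here (see Section \ref{special}).

We use none of these results, and rely on the following lemma instead. It merges the usual covering proof of the upper bound with the upper half of Varadhan's lemma (Theorem 4.5.3 and Section 4.3 in \cite{dz}). The merged statement has a shorter proof than the two taken in succession, because $e^{nf}$ can be compared with the test functions pointwise.

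\begin{lem}\label{key}
Let $(X_n)$ and $(Y_n)$ be exponentially tight. Let $\I=\sup_{h\in\mathcal H}h$, where $\mathcal H$ is a family of continuous measurable functions $\mathcal Z\to\mathbb R$, each satisfying
\begin{equation}\label{normal}
\E e^{nh(Z_n)}=e^{o(n)} .
\end{equation}
Let $f:\mathcal Z\to\mathbb R$ be continuous and measurable, with
\begin{equation}\label{moment}
\limsup_{n\to\infty}\frac1n\log\E e^{n\gamma f(Z_n)}<\infty\qquad\text{for some }\gamma>1 .
\end{equation}
If $A$ is measurable and $f<\I$ at every point of $\overline A$, then $\E[e^{nf(Z_n)};Z_n\in A]$ is exponentially small.
\end{lem}

\proof
By H\"older's inequality,
\[
\E[e^{nf(Z_n)};Z_n\notin K]\le\big(\E e^{n\gamma f(Z_n)}\big)^{1/\gamma}\,\Prob(Z_n\notin K)^{1-1/\gamma},
\]
and we fix a compact set $K$ for which the right side is exponentially small. The open sets $\{f<h-\varepsilon\}$, with $h\in\mathcal H$ and $\varepsilon>0$, cover $\overline A$. Finitely many of them, say $\{f<h_i-\varepsilon_i\}$, cover the compact set $\overline A\cap K$. Hence
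\[
\E[e^{nf(Z_n)};Z_n\in A\cap K]\le\sum_i e^{-n\varepsilon_i}\,\E e^{nh_i(Z_n)},
\]
which is exponentially small by \eqref{normal}.
\hfill$\Box$

\section{The general theorem}
\label{general}

We can now prove Theorem 3.1 of \cite{addendum}.

\begin{thm}[Gamboa, Nagel, Rouault]\label{main}
Let $(X_n)$ and $(Y_n)$ be exponentially tight. Given $D\subset\mathcal X^*$, $G:D\to\mathbb R$ and $J:C_b(\mathcal Y)\to\mathbb R$, put
\[
G^*(x)=\sup_{\lambda\in D}\{\langle\lambda,x\rangle-G(\lambda)\},\qquad
\I_Y(y)=\sup_{\varphi\in C_b(\mathcal Y)}\{\varphi(y)-J(\varphi)\}.
\]
Let $\mathcal F$ be the set of $x\in\mathcal X$ for which there exist $\lambda\in D$ and $\gamma>1$ with $\gamma\lambda\in D$ and
\begin{equation}\label{exposed}
G^*(u)-\langle\lambda,u\rangle>G^*(x)-\langle\lambda,x\rangle\qquad\text{for all }u\ne x .
\end{equation}
Suppose that the following two conditions hold.
\begin{enumerate}
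\item For every $\lambda\in D$ and $\varphi\in C_b(\mathcal Y)$,
\[
\lim_{n\to\infty}\frac1n\log\E e^{n\langle\lambda,X_n\rangle+n\varphi(Y_n)}=G(\lambda)+J(\varphi).
\]
\item Every $x$ with $G^*(x)<\infty$ is the limit of a sequence $(x_k)$ in $\mathcal F$ along which $G^*(x_k)\to G^*(x)$.
\end{enumerate}
Then the LDP \eqref{ldp} holds for $Z_n=(X_n,Y_n)$, with the good rate function
\[
\I(x,y)=G^*(x)+\I_Y(y).
\]
\end{thm}

\proof
For $\lambda\in D$ and $\varphi\in C_b(\mathcal Y)$, write
\[
a_\lambda(u)=\langle\lambda,u\rangle-G(\lambda),\qquad b_\varphi(v)=\varphi(v)-J(\varphi),
\]
so that $G^*=\sup_\lambda a_\lambda$ and $\I_Y=\sup_\varphi b_\varphi$. Condition 2 rules out $D=\emptyset$, so neither supremum takes the value $-\infty$. Let $\mathcal H$ consist of the functions $h(u,v)=a_\lambda(u)+b_\varphi(v)$. Their supremum is $\I$, and condition 1 is exactly \eqref{normal}.

\medskip
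{\bf Upper bound}: Let $A$ be measurable and let $c<\inf_{\overline A}\I$ be real. By Lemma \ref{key} with $f\equiv c$, the sequence $e^{nc}\,\Prob(Z_n\in A)$ tends to $0$. Letting $c$ increase to $\inf_{\overline A}\I$ gives the last inequality in \eqref{ldp}.

\medskip
{\bf Lower bound}: Let $A$ be measurable, $(x,y)\in A^\circ$ and $\I(x,y)<c<\infty$. We must show that
\begin{equation}\label{goal}
\liminf_{n\to\infty}\frac1n\log\Prob(Z_n\in A)\ge-c .
\end{equation}
By condition 2 we may assume that $x\in\mathcal F$. Let $\lambda$ and $\gamma$ be as in the definition of $\mathcal F$. Since $a_\lambda(x)+\I_Y(y)\le\I(x,y)<c$, the point $(x,y)$ has an open neighbourhood $U\times V\subset A$ with $a_\lambda+\I_Y(y)<c$ on $U$. Fix a positive $m>\I_Y(y)+J(0)$ and a continuous $\varphi:\mathcal Y\to[-m,0]$ equal to $0$ at $y$ and to $-m$ outside $V$. We claim that $h(u,v)=a_\lambda(u)+b_\varphi(v)$ satisfies
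\begin{equation}\label{claim}
h<c\quad\text{on }U\times V,\qquad\qquad h<\I\quad\text{outside }U\times V .
\end{equation}
Indeed, $b_\varphi=b_\varphi(y)+\varphi\le\I_Y(y)+\varphi$, which gives the first inequality because $\varphi\le0$. For the second, $a_\lambda\le G^*$ and $b_\varphi\le\I_Y$ everywhere, and outside $U\times V$ one of these two inequalities is strict:
\begin{align*}
G^*(u)-a_\lambda(u)&>G^*(x)-a_\lambda(x)\ge0 &&\text{if }u\notin U,\text{ by \eqref{exposed}},\\
b_\varphi(v)&\le\I_Y(y)-m<-J(0)\le\I_Y(v) &&\text{if }v\notin V .
\end{align*}

Condition 1 for $(\gamma\lambda,\gamma\varphi)$ shows that $f=h$ satisfies \eqref{moment}. We apply Lemma \ref{key} to $h$ on the closed set $(U\times V)^c$, and use the bound $h<c$ on $U\times V$. For some $\varepsilon>0$ and all large $n$, this yields
\[
e^{o(n)}=\E e^{nh(Z_n)}\le e^{nc}\,\Prob(Z_n\in A)+e^{-n\varepsilon},
\]
and \eqref{goal} follows.

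\medskip
{\bf Goodness}: The lower bound for $A=\mathcal Z$ gives $\I\ge0$. For $r\ge0$, the set $\{\I\le r\}$ is closed, because $\I$ is a supremum of continuous functions. Choose a compact $K$ with $\Prob(Z_n\notin K)\le e^{-n(r+1)}$ for large $n$. The lower bound for the open set $K^c$ gives $\I\ge r+1$ on $K^c$. Thus $\{\I\le r\}$ is a closed subset of $K$, hence compact.
\hfill$\Box$

\section{Special cases and remarks}
\label{special}

The statement in \cite{addendum} is followed by the formula
\begin{equation}\label{dual}
J(\varphi)=\sup_{y\in\mathcal Y}\{\varphi(y)-\I_Y(y)\},\qquad\varphi\in C_b(\mathcal Y),
\end{equation}
deduced there from Varadhan's lemma. We did not need it, but under the hypotheses of Theorem \ref{main} it also follows from Lemma \ref{key}. The upper bound for $A=\mathcal Z$ shows that $G^*$ is finite somewhere. So $\mathcal F\neq\emptyset$, and there are $\lambda\in D$ and $\gamma>1$ with $\gamma\lambda\in D$. If $b_\varphi<\I_Y$ held everywhere, the lemma with $f(u,v)=a_\lambda(u)+b_\varphi(v)$ and $A=\mathcal Z$ would contradict \eqref{normal}. Hence the inequality $b_\varphi\le\I_Y$ is an equality at some point, which proves \eqref{dual}.

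The two classical results recalled in Section 2 of \cite{addendum} now come out as consequences. If $\mathcal X=\{0\}$, $D=\{0\}$ and $G(0)=0$, then condition 2 holds trivially, and Theorem \ref{main} together with \eqref{dual} is Bryc's lemma. If $\mathcal Y=\{0\}$ and $J(\varphi)=\varphi(0)$, then $\I_Y=0$, and Theorem \ref{main} is the version of Baldi's theorem stated there.

In \eqref{claim}, the function $h$ is not required to single out the point $(x,y)$, as it would be in the criterion of \cite{zapata}. This freedom is needed for general $\mathcal Y$. For example, let $\mathcal X=\{0\}$ as above, let $\mathcal Y=\mathbb C^T$ with $T$ uncountable, and let every $Y_n$ have the Haar distribution on the compact group $Q=\{y:|y_t|=1\text{ for all }t\}$. The hypotheses of Theorem \ref{main} hold with $J(\varphi)=\max_Q\varphi$, and $\I_Y$ equals $0$ on $Q$ and $+\infty$ elsewhere. A point exposed by a continuous function would be the unique maximizer of that function on $Q$, and hence a countable intersection of open subsets of $Q$. Since a basic open set restricts only finitely many coordinates, no such point exists.

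Finally, in the application to sum rules, $X_n$ is the part of a random spectral measure carried by a compact interval and $Y_n$ is a vector of truncated extreme eigenvalues. The verification of conditions 1 and 2 for that model is a separate matter, for which we refer to Section 4 of \cite{addendum}.

\end{document}
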